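\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bF}{\mathbf F}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of Borodin--P\'ech\'e fluctuations\\ in two directed polymer models}
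\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Talyig\'as and Vet\H o found Borodin--P\'ech\'e fluctuations of the free energy in two models with finitely many critically scaled boundary parameters: the O'Connell--Yor polymer with log-gamma boundary sources, and the continuum directed random polymer with $(m,n)$-spiked boundary perturbation. We deduce both results from one limit theorem for the semi-discrete polymer, in which the critical point may tend to infinity. The only integrable input is the semi-discrete Laplace transform formula of Borodin, Corwin, Ferrari and Vet\H o. The continuum result follows by a diagonal argument from the intermediate disorder limit, which we also prove. No exact formula for the continuum polymer is needed.
\end{abstract}

\section{Introduction}

The Kardar--Parisi--Zhang (KPZ) equation~\cite{KPZ86},
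\[
\partial_T\cF=\tfrac12\partial_X^2\cF+\tfrac12(\partial_X\cF)^2+\xi,
\]
describes an interface driven by a space-time white noise $\xi$. Its Hopf--Cole solution is $\cF=\ln\cZ$, where $\cZ$ solves the stochastic heat equation
\begin{equation}\label{she}
\partial_T\cZ=\tfrac12\partial_X^2\cZ+\cZ\xi,\qquad\cZ(0,X)=\cZ_0(X).
\end{equation}
In polymer language, $\cZ$ and $\cF$ are the partition function and the free energy of the continuum directed random polymer (CDRP).

Two exactly solvable relatives of the CDRP are the O'Connell--Yor polymer~\cite{OY01} and the log-gamma polymer~\cite{Sep12}. In~\cite{BCF14}, one-sided boundary perturbations of the O'Connell--Yor polymer and of the CDRP were shown to produce Baik--Ben Arous--P\'ech\'e fluctuations. Talyig\'as and Vet\H o~\cite{TV20} treated two-sided perturbations of both models and obtained the distribution with two sets of parameters introduced by Borodin and P\'ech\'e~\cite{BP08}. The analogous theorem for the log-gamma polymer is in~\cite{BCD21}. One-point limits of this kind are also an input to the proof in~\cite{Vir20} of convergence to the KPZ fixed point.

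Both proofs in~\cite{TV20} start from a Fredholm determinant formula of~\cite{BCFV15}, and together they involve three asymptotic analyses of determinants. The first, for the semi-discrete theorem, extends the steepest descent estimates of~\cite[Section 5]{BCF14}. The second is~\cite[Theorem 6.3]{BCFV15}, which yields a formula for the CDRP at finite time. The third is the large time limit of that formula and uses~\cite[Lemma B.4]{BCFV15}. The passage to the CDRP also requires an intermediate disorder limit with two-sided boundary, which is stated without proof as~\cite[Theorem 2.4]{TV20}.

In the present paper one asymptotic analysis replaces the three. It is short for two reasons. The derivative of the exponent is an average of the functions $z^2/(1+\delta z)$ with small $\delta>0$, which gives global bounds along both contours in one line each. The residues are controlled, together with all boundary factors, by $\Gamma(z+1)=z\Gamma(z)$. Neither estimate deteriorates when the critical point tends to infinity. The resulting Theorem~\ref{thm:uniform} therefore applies to semi-discrete polymers which are arbitrarily close to the CDRP at a large time, and the continuum theorem follows. We include a proof of the intermediate disorder limit, and we import none of the estimates listed above.

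Several ingredients come from earlier work. The shape of the contours, the choice between two vertical lines and the use of the series for the digamma function follow~\cite{BCF14}. Asymptotics which are uniform in the temperature were obtained for the unperturbed log-gamma polymer in~\cite{KQ18}. Analytic continuation in the boundary parameters was used for the same purpose as here in~\cite{BCD21}. Intermediate disorder limits by chaos expansion go back to~\cite{AKQ14a}. The coupling with white noise is due to Moreno Flores, Quastel and Remenik; see~\cite{Nic21,GRSS25}, where such limits are proved for the O'Connell--Yor polymer without log-gamma columns.

Section~\ref{s:models} defines the models and states the theorems. Section~\ref{s:OY} contains the proofs for the semi-discrete polymer, and Section~\ref{s:CDRP} those for the CDRP.

\section{Models and main results}\label{s:models}

Throughout, the integers $m,n\ge0$ and the vectors $b\in\R^m$, $\beta\in\R^n$ are fixed and satisfy
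\begin{equation}\label{bbeta}
\max b<\min\beta,
\end{equation}
where $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. Contours are oriented upwards. Fredholm determinants are defined by their series, and on a contour the measure is $\dd v/(2\pi\I)$.

\subsection{The O'Connell--Yor polymer with log-gamma sources}

Let $a\in\R^N$ and $\alpha\in\R^n$ with $\max a<\min\alpha$. For $1\le k\le n$ and $1\le l\le N$, the site $(-k,l)$ carries a weight $\omega_{-k,l}$ such that $e^{-\omega_{-k,l}}$ is gamma distributed with shape $\alpha_k-a_l$. Row $l$ carries a Brownian motion $B_l$ with drift $a_l$. All of these are independent.

Let $D(i,l)$ be the sum of $\exp(\sum_{x\in\phi}\omega_x)$ over the up-right lattice paths $\phi$ from $(-n,1)$ to $(i,l)$. If $n=0$, put $D(-1,l)=\mathbf 1_{l=1}$. Let
\[
Z(s,l;\tau,N)=\int_{s=s_{l-1}<s_l<\dots<s_N=\tau}\exp\Big(\sum_{i=l}^N\big(B_i(s_i)-B_i(s_{i-1})\big)\Big)\,\dd s_l\cdots\dd s_{N-1}.
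\]
The partition function and the free energy are
\[
\bZ^{a,\alpha}(\tau,N)=\sum_{l=1}^ND(-1,l)\,Z(0,l;\tau,N),\qquad\bF^{a,\alpha}(\tau,N)=\ln\bZ^{a,\alpha}(\tau,N).
\]

\begin{theorem}[{\cite[Theorem 2.1]{BCFV15}; for $n=0$ see also~\cite{BCF14}}]\label{thm:formula}
Let $N\ge9$, $\tau>0$, $u>0$ and $\alpha\in(0,\infty)^n$, and assume $\min\alpha-\max a>2$. Let $\mu=\frac12(\max a+\min\alpha)$, or any $\mu>\max a$ if $n=0$, and let $\cC_0=\{\mu+te^{\pm5\pi\I/6}:t\ge0\}$. Then
\[
\EE\big[e^{-u\bZ^{a,\alpha}(\tau,N)}\big]=\det(1+K_u)_{L^2(\cC_0)},
\]
where
\begin{equation}\label{Ku}
K_u(v,v')=\frac1{2\pi\I}\int\frac{\pi}{\sin\pi(v-z)}\frac{W(z)}{W(v)}\frac{\dd z}{z-v'},\qquad
W(z)=u^ze^{\tau z^2/2}\,\frac{\prod_{k=1}^n\Gamma(\alpha_k-z)}{\prod_{l=1}^N\Gamma(z-a_l)}.
\end{equation}
The contour for $z$ is a vertical line, modified on a bounded set so that $\cC_0$ lies on its left, while $v+1,v+2,\dots$ and the poles of $W$ lie on its right.
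\end{theorem}

In~\cite{BCFV15} the formula is stated for every positive gap $\min\alpha-\max a$. As explained in~\cite[Section 2]{BCD21}, it is valid in the printed form only when the gap exceeds $1$. We therefore quote it for large gaps only and derive the version we need in Proposition~\ref{prop:formula}.

The Borodin--P\'ech\'e distribution function is $F_{\BP,b,\beta}(r)=\det(1-K_{\BP})_{L^2(r,\infty)}$, with
\begin{equation}\label{KBP}
K_{\BP}(x,y)=\frac1{(2\pi\I)^2}\int\dd w\int\frac{\dd z}{z-w}\,\frac{e^{z^3/3-zy}}{e^{w^3/3-wx}}\prod_{l=1}^m\frac{z-b_l}{w-b_l}\prod_{k=1}^n\frac{w-\beta_k}{z-\beta_k}.
\end{equation}
Outside a bounded set, $w$ runs along a vertical line in the left half-plane and $z$ along one in the right half-plane. The two contours are disjoint and cross the real axis between $\max b$ and $\min\beta$. The function $F_{\BP,b,\beta}$ is a continuous distribution function, see~\cite{BP08} and~\cite[Lemma 1.12]{BCD21}.

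With $\Psi=\Gamma'/\Gamma$ and $\theta>0$, write
\[
f(\theta)=\theta\Psi'(\theta)-\Psi(\theta),\qquad c(\theta)=\big(-\Psi''(\theta)/2\big)^{1/3}.
\]
For $\kappa>0$, let $\theta_\kappa>0$ solve $\Psi'(\theta_\kappa)=\kappa$, and put $f_\kappa=f(\theta_\kappa)$, $c_\kappa=c(\theta_\kappa)$.

\begin{theorem}[{\cite[Theorem 2.3]{TV20}}]\label{thm:OY}
Fix $\kappa>0$. Let $a=(a_1,\dots,a_m,0,\dots,0)\in\R^N$ and $\alpha\in\R^n$ depend on $N$ in such a way that $c_\kappa N^{1/3}(a_l-\theta_\kappa)\to b_l$ for $l\le m$ and $c_\kappa N^{1/3}(\alpha_k-\theta_\kappa)\to\beta_k$ for $k\le n$, where \eqref{bbeta} holds. Then for all $r\in\R$,
\[
\lim_{N\to\infty}\PP\left(\frac{\bF^{a,\alpha}(\kappa N,N)-Nf_\kappa}{c_\kappa N^{1/3}}\le r\right)=F_{\BP,b,\beta}(r).
\]
\end{theorem}

We prove the following stronger statement, in which $N$ counts only the rows without drift.

\begin{theorem}\label{thm:uniform}
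Consider a sequence of parameters $N$, $\theta$, $a=(a_1,\dots,a_m,0,\dots,0)\in\R^{m+N}$ and $\alpha\in\R^n$, with $\theta\ge\theta_0$ for a fixed $\theta_0>0$. Put $\tau=N\Psi'(\theta)$ and $\eps=c(\theta)^{-1}N^{-1/3}$. Suppose that along the sequence
\[
\eps\to0,\qquad\hat b_l:=\frac{a_l-\theta}\eps\to b_l\quad(l\le m),\qquad\hat\beta_k:=\frac{\alpha_k-\theta}\eps\to\beta_k\quad(k\le n),
\]
where \eqref{bbeta} holds. Then $\eps\big(\bF^{a,\alpha}(\tau,m+N)-Nf(\theta)\big)$ converges in distribution to $F_{\BP,b,\beta}$.
\end{theorem}

\subsection{The CDRP with $(m,n)$-spiked boundary perturbation}

Take the semi-discrete polymer with $m$ rows and parameters $b,\beta$. Above column $-k$ place a further independent Brownian motion $\wt B_k$ with drift $-\beta_k$. The $(m,n)$-spiked initial condition is $\cZ_0(x)=\bZ^{b,\beta}(x,m)$ for $x>0$ and
\begin{equation}\label{leftIC}
\cZ_0(x)=\sum_{k=1}^nD(-k,m)\int_{0=s_k\le\dots\le s_1\le s_0=|x|}\exp\Big(\sum_{i=1}^k\big(\wt B_i(s_{i-1})-\wt B_i(s_i)\big)\Big)\,\dd s_1\cdots\dd s_{k-1}
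\end{equation}
for $x\le0$. If $m=0$, then $D(-k,0)=\mathbf 1_{k=n}$ and $\cZ_0$ vanishes for $x>0$. If $m=n=0$, then $\cZ_0=\delta_0$.

This fixes two conventions in the definition of~\cite{TV20}. Each $\wt B_k$ continues the column whose weights involve $\beta_k$. Also, the drift called $\beta_k$ there is read, as in~\cite{BCFV15}, as a slope in $x$, so it is $-\beta_k$ in the variable $|x|$. This sign is forced: the $(0,1)$-spiked model is the mirror image of a $(1,0)$-spiked one, and $F_{\BP,b,\beta}=F_{\BP,-\beta,-b}$.

The solution of \eqref{she}, with $\xi$ independent of $\cZ_0$, is
\begin{equation}\label{green}
\cZ^{b,\beta}(T,X)=\int_\R\cZ_0(x)\,\cG(x)\,\dd x.
\end{equation}
Here $\cG(x)$ is the fundamental solution from $(0,x)$ to $(T,X)$, given by the chaos series
\begin{equation}\label{chaos}
\cG(x)=\sum_{d\ge0}\int_{t_0<t_1<\dots<t_{d+1}}\int_{\R^d}\prod_{i=0}^dp(t_i,x_i;t_{i+1},x_{i+1})\prod_{i=1}^d\xi(\dd t_i\,\dd x_i),
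\end{equation}
where $p$ is the Brownian transition density, $(t_0,x_0)=(0,x)$ and $(t_{d+1},x_{d+1})=(T,X)$. The integral \eqref{green} is almost surely finite and positive. For these standard facts see~\cite{Mue91,AKQ14b,AJRS22}. The free energy is $\cF^{b,\beta}=\ln\cZ^{b,\beta}$.

\begin{theorem}[{\cite[Theorem 2.5]{TV20}}]\label{thm:CDRP}
Assume \eqref{bbeta} and put $\sigma=(2/T)^{1/3}$. Then for all $Y,r\in\R$,
\[
\lim_{T\to\infty}\PP\left(\frac{\cF^{\sigma b,\sigma\beta}(T,2^{1/3}YT^{2/3})+T/24}{(T/2)^{1/3}}\le r\right)=F_{\BP,b+Y,\beta+Y}(r+Y^2),
\]
where $Y$ is added to every coordinate of $b$ and $\beta$.
\end{theorem}

\section{Uniform scaling limit for the semi-discrete polymer}\label{s:OY}

We work in the setting of Theorem~\ref{thm:uniform}, far enough along the sequence. Constants $C$ are uniform along the sequence unless stated otherwise. Note that
\begin{equation}\label{eps}
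\eps^{-3}=N\sum_{j\ge0}(\theta+j)^{-3}\le CN/\theta^2,
\end{equation}
so $N\to\infty$. Fix $r\in\R$ and take $u=\exp(-Nf(\theta)-r/\eps)$. Let $W$ be the function in \eqref{Ku} for our polymer with $m+N$ rows. Then $W(\theta+\eps z)$ is a constant multiple of $V(z)=e^{H(z)-rz}R(z)$, where
\begin{align*}
H(z)&=-N\Big(\ln\Gamma(\theta+\eps z)-\ln\Gamma(\theta)-\Psi(\theta)\eps z-\tfrac12\Psi'(\theta)\eps^2z^2\Big),\\
R(z)&=\prod_{l=1}^m\frac{z-\hat b_l}{\Gamma(1+\eps(z-\hat b_l))}\prod_{k=1}^n\frac{\Gamma(1+\eps(\hat\beta_k-z))}{\hat\beta_k-z}.
\end{align*}
The series $\Psi(\theta+v)-\Psi(\theta)=\sum_{j\ge0}\big(\frac1{\theta+j}-\frac1{\theta+j+v}\big)$ gives the key identity
\begin{equation}\label{average}
H'(z)=\sum_{j\ge0}\nu_j\,\frac{z^2}{1+\delta_jz},\qquad\nu_j=\frac{N\eps^3}{(\theta+j)^3},\quad\delta_j=\frac\eps{\theta+j}.
\end{equation}
Here $\sum_j\nu_j=1$ and $0<\delta_j\le\delta_0\to0$. As $H(0)=0$, it follows that $H(z)\to z^3/3$ locally uniformly. Hence, locally uniformly away from the $\beta_k$,
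\begin{equation}\label{Vlimit}
V(z)\to V_0(z):=e^{z^3/3-rz}\,\frac{\prod_l(z-b_l)}{\prod_k(\beta_k-z)}.
\end{equation}

Choose $\max b<\rho<\rho'<\min\beta$, and $L\ge2$ larger than $|\rho|$, $|\rho'|$ and all $|b_l|$, $|\beta_k|$. We use three fixed contours, each symmetric about the real axis. The upper half of $\gamma$ goes straight from $\rho$ to $-L+\I L$ and continues along the ray $\arg w=3\pi/4$. For $i=1,2$, the upper half of $\cL_i$ goes straight from $\rho'$ to the point with real part $iL$ and imaginary part $L$, and continues vertically. For $w,w'\in\gamma$ define
\begin{equation}\label{Keps}
K_\eps(w,w')=\frac1{2\pi\I}\int_{\cL}\frac{\pi\eps}{\sin\pi\eps(w-z)}\frac{V(z)}{V(w)}\frac{\dd z}{z-w'}
+\sum_q\frac{V(w+q/\eps)}{V(w)}\frac{(-1)^q}{w+q/\eps-w'}.
\end{equation}
Here $\cL\in\{\cL_1,\cL_2\}$ avoids $w+\eps^{-1}\Z$, and the sum runs over the integers $q\ge1$ for which $w+q/\eps$ lies to the left of $\cL$. By the residue theorem, the choice of $\cL$ does not matter.

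\begin{proposition}\label{prop:formula}
$\EE\big[e^{-u\bZ^{a,\alpha}(\tau,m+N)}\big]=\det(1+K_\eps)_{L^2(\gamma)}$.
\end{proposition}

\begin{proposition}\label{prop:kernel}
For $w,w'\in\gamma$ we have $|K_\eps(w,w')|\le Ce^{-|w|}$ and
\[
K_\eps(w,w')\to K_0(w,w'):=\frac1{2\pi\I}\int_{\cL_1}\frac{V_0(z)}{V_0(w)}\frac{\dd z}{(w-z)(z-w')}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $\Lambda$ be an independent Gumbel variable, $\PP(\Lambda\le t)=\exp(-e^{-t})$. By the two propositions, Hadamard's inequality and dominated convergence,
\[
\PP\Big(\eps\big(\bF^{a,\alpha}(\tau,m+N)-Nf(\theta)\big)+\eps\Lambda\le r\Big)=\EE\big[e^{-u\bZ^{a,\alpha}(\tau,m+N)}\big]\to\det(1+K_0)_{L^2(\gamma)}.
\]
Since $\eps\Lambda\to0$, it remains to identify the limit with $F_{\BP,b,\beta}(r)$. Inserting $\frac1{z-w'}=\int_0^\infty e^{-x(z-w')}\dd x$ gives $K_0=-AB$, where
\[
A(w,x)=\frac1{2\pi\I}\int_{\cL_1}\frac{V_0(z)}{V_0(w)}\frac{e^{-xz}\,\dd z}{z-w},\qquad B(x,w')=e^{xw'},\qquad x>0.
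\]
We have $|A(w,x)|\le Ce^{-|w|-\rho'x}$ and $|B(x,w')|\le e^{\rho x}$. By Fubini's theorem, the series for $\det(1-AB)_{L^2(\gamma)}$ and $\det(1-BA)_{L^2(0,\infty)}$ therefore agree term by term. Finally, $BA(x,y)=K_{\BP}(x+r,y+r)$. Indeed, the rays of $\gamma$ can be turned into vertical half-lines, because $\Re w^3\ge2L(\Im w)^2$ when $-|\Im w|\le\Re w\le-L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:OY}]
Apply Theorem~\ref{thm:uniform} with $N-m$ in place of $N$ and with $\theta=\theta_{\kappa N/(N-m)}=\theta_\kappa+O(1/N)$. Then $\tau=\kappa N$, $\eps c_\kappa N^{1/3}\to1$ and $(N-m)f(\theta)=Nf_\kappa+O(1)$.
\end{proof}

For the propositions we need two facts about the gamma function. Stirling's formula implies
\begin{equation}\label{stirling}
\ln|\Gamma(1+\zeta)|=\Re\zeta\,\ln(1+|\zeta|)+O(1+|\zeta|)\qquad\text{for }\Re\zeta\ge-3|\Im\zeta|,
\end{equation}
and the functional equation gives
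\begin{equation}\label{step}
\frac{W(z+1)}{W(z)}=\frac{u\,e^{\tau(z+1/2)}}{z^N\prod_{l=1}^m(z-a_l)\prod_{k=1}^n(\alpha_k-z-1)}.
\end{equation}

\begin{lemma}\label{lem:V}
Let $w\in\gamma$ and $z\in\cL_1\cup\cL_2$.
\begin{enumerate}
\item[(a)] $|V(w)|^{-1}\le Ce^{-|w|}$ and $|V(z)|\le Ce^{-|z|}$.
\item[(b)] If $q\ge1$ is an integer and $\Re w+q/\eps\le2L$, then $|V(w+q/\eps)/V(w)|\le e^{-|\Re w|/\eps}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Bounded parts of the contours are covered by \eqref{Vlimit}. The rays of $\gamma$ lie to the left of all $\hat b_l$ and $\hat\beta_k$, and the vertical parts of $\cL_1,\cL_2$ lie to their right. So on these parts the main terms in \eqref{stirling} all have the favourable sign, and
\[
|e^{-rw}R(w)|^{-1}\le e^{C_1|w|},\qquad|e^{-rz}R(z)|\le e^{C_1|z|}
\]
for some constant $C_1$. For $w=te^{\pm3\pi\I/4}$, \eqref{average} gives
\[
\frac{\dd}{\dd t}\Re H(w)=\frac1{\sqrt2}\sum_j\nu_j\frac{t^2}{|1+\delta_jw|^2}\ge\frac1{\sqrt2\,(1/t+\delta_0)^2}.
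\]
Since $\delta_0\to0$, this exceeds $C_1+1$ for all $t$ beyond a fixed constant, and the first bound follows. For $z=x+\I y$ with $x\in\{L,2L\}$ and $y>0$, put $h_j=2x+\delta_j|z|^2\ge2$. Once $\delta_0\le1/2$,
\[
\frac{\dd}{\dd y}\Re H(z)=-\Im H'(z)=-y\sum_j\frac{\nu_j}{1/h_j+\delta_j}\le-y.
\]
Thus $\Re H(z)\le C-y^2/2$, by symmetry also for $y<0$. This gives the second bound.

(b) As $\eps$ is small, $w$ lies on a ray of $\gamma$. The ratio is the product of the factors \eqref{step} at the points $z=\theta+\eps w+j$ with $0\le j<q$. Write such a point as $\theta+x+\I y$. Then $x\le2L\eps-1\le-3/4$ and $|y|\ge|x|$, so
\[
\left|\frac{W(z+1)}{W(z)}\right|\le\Big(\frac43\Big)^{m+n}e^{-r/\eps}\left(\frac{e^{\Psi(\theta)+\Psi'(\theta)(x+1/2)}}{|z|}\right)^N.
\]
Since $1+s+s^2/2\ge e^s$ for $s\le0$, we have $|z|^2\ge(\theta+x)^2+x^2\ge\theta^2e^{2x/\theta}$. The classical inequalities $\Psi(\theta)\le\ln\theta-\frac1{2\theta}$ and $\Psi'(\theta)\ge\frac1\theta+\frac1{2\theta^2}$ now give
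\[
\Psi(\theta)+\Psi'(\theta)\big(x+\tfrac12\big)-\ln|z|\le\frac{x+1/2}{2\theta^2}\le-\frac{|x|}{6\theta^2}.
\]
By \eqref{eps}, each factor has modulus at most $C\exp\big(|r|/\eps-|x|/(C\eps^3)\big)\le e^{-|x|/\eps^2}$. Use this for $j=0$, where $x=\eps\Re w$, and bound the other factors by $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
We first choose $\cL$ at distance at least $1$ from the points $w+q/\eps$ with $q\ge1$. If $\Re w+1/\eps>2L+1$, take $\cL_1$; the sum in \eqref{Keps} is then empty. Otherwise $|\Im w|$ is large and only the vertical parts of $\cL_1,\cL_2$ matter. These are $L\ge2$ apart, while the points are $1/\eps>L+2$ apart, so one of the two contours will do.

The point $w'$ and the points $w+q/\eps$ with $q\le0$ are at distance at least $\rho'-\rho$ from $\cL$. As $|\sin\pi s|\ge2\operatorname{dist}(s,\Z)$, Lemma~\ref{lem:V}(a) bounds the integrand in \eqref{Keps} by $Ce^{-|w|-|z|}$. The sum has at most $|w|$ terms. Its denominators $w+q/\eps-w'$ are bounded away from zero, because $\gamma$ is a Lipschitz graph over the imaginary axis. By Lemma~\ref{lem:V}(b), the sum is at most $C|w|e^{-|\Re w|/\eps}\le Ce^{-|w|}$ in modulus. This proves the bound.

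For fixed $w$ we are eventually in the first case. The limit then follows from \eqref{Vlimit} by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
In this proof the parameters are fixed and constants may depend on them. For $\Re v,\Re v'<\eta<\min\alpha$ with $\eta-\Re v\notin\Z$, put
\begin{equation}\label{Kres}
K(v,v')=\frac1{2\pi\I}\int_{\eta+\I\R}\frac{\pi}{\sin\pi(v-z)}\frac{W(z)}{W(v)}\frac{\dd z}{z-v'}
+\sum_{1\le q<\eta-\Re v}\frac{W(v+q)}{W(v)}\frac{(-1)^q}{v+q-v'}.
\end{equation}
The function $W$ has Gaussian decay in vertical strips. By the residue theorem, $K$ does not depend on $\eta$, it equals $K_u$ when Theorem~\ref{thm:formula} applies, and $K_\eps(w,w')=\eps K(\theta+\eps w,\theta+\eps w')$. So we must show that
\begin{equation}\label{goal}
\EE\big[e^{-u\bZ^{a,\alpha}(\tau,m+N)}\big]=\det(1+K)_{L^2(\cC_1)},\qquad\cC_1=\theta+\eps\gamma.
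\end{equation}

View $\cC_0$ and $\cC_1$ as graphs over the imaginary axis, and let $\cC_s$, $0\le s\le1$, interpolate linearly between them. Each $\cC_s$ has its rightmost point in $(\max a,\min\alpha)$. We claim that
\begin{equation}\label{crude}
|K(v,v')|\le Ce^{-|v|/C}\qquad\text{for }v,v'\in\cC_s,\ 0\le s\le1.
\end{equation}
Choose $\eta$ among two fixed nearby values so that $\eta-\Re v$ stays away from $\Z$. The graphs are uniformly Lipschitz, so $v+q-v'$ stays away from zero. It thus suffices to consider large $|v|$. There $\Re v\le-|v|/2$, $|\Im v|\ge2|v|/5$ and $\Re v^2\ge-C|v|$. By \eqref{stirling}, $|W(v)|^{-1}\le\exp(C|v|-|v|\ln|v|/C)$, which bounds the integral. By \eqref{step}, $|W(z+1)/W(z)|\le Ce^{\tau\Re z}/|v|$ for $z=v,\dots,v+q-1$. All these factors are at most $1$ and the first is exponentially small in $|v|$. This bounds the $O(|v|)$ terms of the sum and proves \eqref{crude}.

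The $d$th term of the Fredholm series on $\cC_s$ integrates the form $\det[K(v_i,v_j)]\,\dd v_1\wedge\dots\wedge\dd v_d$ over $\cC_s^d$. This form is holomorphic near $\cC_s^d$, hence closed, and it decays exponentially by \eqref{crude}. By Stokes' theorem the integral does not depend on $s$. Thus \eqref{goal} holds if $\min\alpha-\max a>2$.

In general, keep $\cC_1$ fixed and replace each $\alpha_k$ by $\alpha_k+t$. Both sides of \eqref{goal} extend analytically to a half-plane $\Re t>-t_*$ with $t_*>0$. On the left, a bounded function is integrated against gamma densities, which are analytic in their shape parameters. On the right, the proof of \eqref{crude} on $\cC_1$ is locally uniform in $t$. The two sides agree for real $t>2$, hence also at $t=0$.
\end{proof}

\section{Large time limit of the spiked CDRP}\label{s:CDRP}

The link between the two models is the following intermediate disorder limit.

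\begin{proposition}\label{prop:ID}
Fix $T>0$, $X\in\R$ and $b,\beta$ with \eqref{bbeta}. Put $\lambda=\sqrt{N/T}$ and $\tau=\lambda T+X$. Let $\alpha_k=\lambda+\frac12+\beta_k$, let $a_l=\lambda+\frac12+b_l$ for $l\le m$, and let $a_l=0$ for $l>m$. The polymers can be coupled so that, as $N\to\infty$,
\begin{equation}\label{ID}
\lambda^Ne^{-(\lambda+1/2)\tau}\,\bZ^{a,\alpha}(\tau,m+N)\to\cZ^{b,\beta}(T,X)\qquad\text{in probability.}
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:CDRP}]
First fix $T$. Take the polymers of Proposition~\ref{prop:ID} with parameters $\sigma b,\sigma\beta$ and $X=2^{1/3}YT^{2/3}=\sigma YT$. Define $\theta$ by $\tau=N\Psi'(\theta)$, and define $\eps,\hat b,\hat\beta$ as in Theorem~\ref{thm:uniform}. We use the expansion $\Psi(x+\frac12)=\ln x+\frac1{24x^2}+O(x^{-4})$ and its derivatives. As $N\to\infty$, they give
\[
h:=\theta-\lambda-\tfrac12\to-X/T=-\sigma Y,\qquad\eps\to\sigma,\qquad\hat b\to b+Y,\qquad\hat\beta\to\beta+Y,
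\]
and
\begin{align*}
Nf(\theta)-(\lambda+\tfrac12)\tau+N\ln\lambda&=\tau h-N\ln(1+h/\lambda)-\frac T{24}+o(1)\\
&=Xh+\frac{Th^2}2-\frac T{24}+o(1)\to-\frac{X^2}{2T}-\frac T{24}.
\end{align*}
Since $\sigma X^2/(2T)=Y^2$, taking logarithms in \eqref{ID} shows that, in probability,
\[
\chi_{T,N}:=\eps\big(\bF^{a,\alpha}(\tau,m+N)-Nf(\theta)\big)\to\chi_T:=\sigma\big(\cF^{\sigma b,\sigma\beta}(T,X)+T/24\big)+Y^2.
\]

Now let $T\to\infty$ along any sequence. For each $T$ choose $N$ so large that $\theta\ge1$, $\eps\le2\sigma$, the vectors $\hat b,\hat\beta$ are within $1/T$ of $b+Y,\beta+Y$, and $\PP(|\chi_{T,N}-\chi_T|>1/T)<1/T$. Theorem~\ref{thm:uniform} applies to this sequence of polymers. Hence $\chi_{T,N}$, and with it $\chi_T$, converges in distribution to $F_{\BP,b+Y,\beta+Y}$. The probability in the theorem is $\PP(\chi_T\le r+Y^2)$.
\end{proof}

To prove Proposition~\ref{prop:ID}, we construct the driftless rows from $\xi$. Let $J(t,x)=\lceil\lambda^2t-\lambda x\rceil$. For fixed $t$ the level sets of $J$ are disjoint intervals of length $1/\lambda$, so
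\begin{equation}\label{coupling}
B_{m+j}(s)=\lambda\int_0^{s/\lambda}\!\!\int_\R\mathbf 1_{J(t,x)=j}\,\xi(\dd t\,\dd x),\qquad1\le j\le N,
\end{equation}
are independent standard Brownian motions. A polymer path enters the region $[0,\tau]\times\{m+1,\dots,m+N\}$ at a point $(s,m+j)$, either from below or from the left. We label the entry points by $x\in\R$:
\[
(s,j)=(x,1)\quad\text{if }x\ge0,\qquad(s,j)=(0,\lceil\lambda|x|\rceil)\quad\text{if }x<0.
\]
Put
\[
G_N(x)=\lambda^{N-j+1}e^{-(\lambda+1/2)(\tau-s)}Z(s,m+j;\tau,m+N),
\]
with $G_N(x)=0$ if $s\ge\tau$ or $j>N$. Let $P_y$ be the Poisson mass function with mean $y$. For $s<\tau$,
\begin{equation}\label{meanG}
\EE G_N(x)=\lambda P_{\lambda(\tau-s)}(N-j).
\end{equation}

\begin{lemma}\label{lem:bulk}
For every $x\in\R$, $G_N(x)\to\cG(x)$ in $L^2(\PP)$.
\end{lemma}

\begin{proof}
By It\^o's formula, the processes $U_i(t)=\lambda^{i-j}e^{-(\lambda+1/2)(t-s)}Z(s,m+j;t,m+i)$, $j\le i\le N$, solve the linear system
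\[
\dd U_i=\lambda(U_{i-1}-U_i)\,\dd t+U_i\,\dd B_{m+i},\qquad U_i(s)=\mathbf 1_{i=j},\quad U_{j-1}=0.
\]
Iterate Duhamel's formula and insert \eqref{coupling}. This expresses $G_N(x)=\lambda U_N(\tau)$ as the series \eqref{chaos} with $p$ replaced by
\[
p_N(t,y;t',y')=\lambda P_{\lambda^2(t'-t)}\big(J(t',y')-J(t,y)\big).
\]
The starting point $(t_0,x_0)$ is now $(x/\lambda,x-1/\lambda)$ if $x\ge0$ and $(0,x)$ if $x<0$, and the endpoint is $(\tau/\lambda,X)$. At these points $J$ equals $j$ and $N$, and they converge to $(0,x)$ and $(T,X)$. The kernel $p_N$ satisfies the Chapman--Kolmogorov equation. By Stirling's formula, $p_N\le C(t'-t)^{-1/2}$, and $p_N\to p$ locally uniformly on $\{t<t'\}$.

Let $\Pi_N$ and $\Pi$ be the products of kernels in the $d$th terms of the two series, extended by zero outside their time simplices. With norms taken in $(x_1,\dots,x_d)$, the It\^o isometry reads
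\begin{equation}\label{isometry}
\EE|G_N(x)-\cG(x)|^2=\sum_{d\ge0}\int\|\Pi_N-\Pi\|_2^2\,\dd t_1\cdots\dd t_d.
\end{equation}
For almost every $(t_1,\dots,t_d)$ we have $\Pi_N\to\Pi$ pointwise, and $\|\Pi_N\|_1\to\|\Pi\|_1$ by Chapman--Kolmogorov. Scheff\'e's lemma gives convergence in $L^1$. Since $\|\Pi_N\|_\infty$ stays bounded, the integrand in \eqref{isometry} tends to $0$.

For domination, note that on the time simplex
\[
\|\Pi_N\|_2^2\le\|\Pi_N\|_1\|\Pi_N\|_\infty\le C^{d+1}\prod_{i=0}^d(t_{i+1}-t_i)^{-1/2},
\]
and likewise for $\Pi$. These majorants converge almost everywhere as $N\to\infty$. Their total integral is
\[
\sum_{d\ge0}\frac{(C\sqrt\pi)^{d+1}\,\ell^{(d-1)/2}}{\Gamma((d+1)/2)},\qquad\ell=\frac{\tau-s}\lambda\to T,
\]
which converges to the finite total integral of their limit. By the generalized dominated convergence theorem, \eqref{isometry} tends to $0$.
\end{proof}

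\begin{proof}[Proof of Proposition~\ref{prop:ID}]
If $m=n=0$, this is Lemma~\ref{lem:bulk} at $x=0$, so assume $m+n\ge1$. For $l\le m$, the weights $\omega_{-k,l}$ have parameters $\beta_k-b_l$ and the motions $B_l(s)-(\lambda+\frac12)s$ have drifts $b_l$. For every $N$ we take them to be the ones which define $\cZ_0$. Splitting the paths according to their entry point shows that the left-hand side of \eqref{ID} equals
\[
\int_\R g_N(x)G_N(x)\,\dd x,\qquad
g_N(x)=\begin{cases}\cZ_0(x),&x>0,\\ \lambda^jD(-1,m+j),&x<0,\ j=\lceil\lambda|x|\rceil\le N,\end{cases}
\]
with $g_N=0$ elsewhere.

\emph{The left boundary.} Let $S_k(j)=\sum_{i=1}^j(\omega_{-k,m+i}+\ln\lambda)$. A lattice path to $(-1,m+j)$ which leaves row $m$ in column $-k$ visits $j+k-1$ sites above that row. Hence for $x<0$,
\begin{equation}\label{riemann}
g_N(x)=\sum_{k=1}^n\frac{D(-k,m)}{\lambda^{k-1}}\sum_{1=j_k\le\dots\le j_1\le j_0=j}\exp\Big(\sum_{i=1}^k\big(S_i(j_{i-1})-S_i(j_i-1)\big)\Big).
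\end{equation}
The steps of $S_k$ have mean $\ln\lambda-\Psi(\alpha_k)=-\beta_k/\lambda+O(\lambda^{-2})$, variance $\Psi'(\alpha_k)\sim1/\lambda$ and fourth central moment $O(\lambda^{-2})$. By the invariance principle, the independent walks $S_k(\lfloor\lambda\,\cdot\rfloor)$ converge in law to the $\wt B_k$. By Skorokhod's representation, we may assume that this convergence is almost sure and locally uniform, with the walks independent of $\xi$ and of the first $m$ rows. Since \eqref{riemann} is a Riemann sum for \eqref{leftIC}, almost surely $\sup_{0<|x|\le M}|g_N-\cZ_0|\to0$ for every $M$.

The means \eqref{meanG} are bounded on $[-M,M]$ for large $N$, so Lemma~\ref{lem:bulk} gives $\EE\int_{-M}^M|G_N-\cG|\,\dd x\to0$. Therefore
\begin{equation}\label{compact}
\int_{-M}^Mg_NG_N\,\dd x\to\int_{-M}^M\cZ_0\,\cG\,\dd x\qquad\text{in probability.}
\end{equation}

\emph{The tails.} Let $\mathcal A$ be the $\sigma$-field generated by the $\omega_{-k,l}$ with $l\le m$. For $i\ge1$ and large $N$ we have $\EE[\lambda e^{\omega_{-k,m+i}}]=\lambda/(\alpha_k-1)\le e^{C/\lambda}$, and the inner sum in \eqref{riemann} has at most $j^{k-1}$ terms. For $x>0$, the mean of $Z(0,l;x,m)$ with drifts $b$ is at most $e^{Cx}$. Thus
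\[
\EE[g_N(x)\mid\mathcal A]\le\Xi\,e^{(A-1)|x|}
\]
for a constant $A>1$ and a finite $\mathcal A$-measurable $\Xi$, neither depending on $N$ or $x$. The mean \eqref{meanG} is a gamma density in $\tau-x$ for $x>0$, and a rescaled Poisson mass function for $x<0$. The moment generating functions of these two laws give
\[
\int_\R e^{A|x|}\,\EE G_N(x)\,\dd x\le e^{A\tau}(1+A/\lambda)^{-N}+\exp\big(AN/\lambda+\lambda\tau(e^{-A/\lambda}-1)\big)\to2e^{A^2T/2}\cosh(AX).
\]
As $G_N$ is independent of $(g_N,\mathcal A)$, we obtain $\EE\big[\int_{|x|>M}g_NG_N\,\dd x\bigm|\mathcal A\big]\le C\,\Xi\,e^{-M}$ for all large $N$. Letting $M\to\infty$ in \eqref{compact} and using \eqref{green} proves \eqref{ID}.
\end{proof}

\end{document}
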